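\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}
\usepackage[breaklinks=true]{hyperref}
\usepackage[letterpaper]{geometry}
\newcommand{\G}{\mathscr G}
\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\be}{\mathbb E}
\newcommand{\bp}{\mathbb P}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fb}{\mathfrak b}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Hilbert's fifth problem for Hilbertian metric groups]
{Hilbert's fifth problem for bi-invariant metrics\\
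with Hilbertian Lipschitz geometry,\\
and a transfer principle without homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A group with a complete bi-invariant metric will be called
\emph{Hilbertian} if, near the identity, it is quasiconvex and admits a
bi-Lipschitz embedding into a Hilbert space. The embedding need not
respect the group law. We prove the analogue of the Gleason--Yamabe
theorem for these groups, which are in general not locally compact: a
Hilbertian group is a Banach--Lie group if and only if it has no small
subgroups, if and only if its identity is not a limit of involutions.

We also show that a connected Hilbertian group is either abelian or
contains $SU(2)$ or $SO(3)$, and that if it has no involution, then it is
the additive group of a Hilbert space. In particular, every torsion-free
Lipschitz group law on a Hilbert space is bi-Lipschitz isomorphic to
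addition. For Lipschitz laws on Hilbert space, this removes both
commutativity and uniform dissipativity from a theorem of Enflo.

Haar measure is replaced in the proofs by averages over Rademacher
products. These show that every uniformly bounded, strongly continuous
representation of a Hilbertian group on a Hilbert space has a dense set
of Lipschitz vectors.
\end{abstract}
\maketitle

\section{Introduction}

Hilbert's fifth problem asks when a topological group is a Lie group. For
locally compact groups, the work of Gleason \cite{Gl} and Yamabe
\cite{Ya} gives a complete answer; see \cite{Tao} for the history and a
modern account.

\begin{definition}
A topological group has \emph{no small subgroups} if some neighborhood of
the identity contains no nontrivial subgroup. An \emph{involution} is an
element of order two.
\end{definition}

\begin{theorem}[Gleason \cite{Gl}; Yamabe \cite{Ya}]\label{TGY}
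A locally compact Hausdorff group is a Lie group if and only if it has no
small subgroups.
\end{theorem}

Banach--Lie groups also have no small subgroups, so one may look for a
version of Theorem~\ref{TGY} in infinite dimensions. Two tools of the
classical proof are then missing: compactness, which produces
one-parameter subgroups and compact subgroups as limits, and Haar
measure, which produces smoothness by convolution.

Earlier positive results compensate with quantitative hypotheses on the
group law. Birkhoff \cite{Bi} assumes a form of continuous
differentiability. Enflo \cite{En2} studies uniformly continuous group
laws on Banach spaces; see also \cite[Chapter~17]{BL}. He proves that such
a group is the additive group of a Banach space if it is commutative, the
space has roundness $p>1$, translations have modulus of continuity
$o(t^{1/p})$, and the group is \emph{uniformly dissipative}, a uniform
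growth condition on powers. Rosendal \cite{Ro} constructs one-parameter
subgroups in complete groups in which powers of small elements grow
linearly and squares are locally dense. In the other direction, Doucha
\cite{Do} constructs a non-commutative Lipschitz group law on a certain
separable Banach space.

Our starting point is the transfer principle of Khare and Rajaratnam
\cite{KR}. They call a group with a bi-invariant metric a \emph{metric
group}, and call it \emph{normed} if $d(1,g^n)=n\,d(1,g)$ for all $g$ and
all $n\geqslant 1$. Their question whether a normed group can be
non-commutative was answered by the Polymath project \cite{Po}, with the
following outcome.

\begin{theorem}[\cite{KR,Po}]\label{Tnormed}
Every normed metric group is abelian, and is isometrically isomorphic to
an additive subgroup of a Banach space.
\end{theorem}

Here too the hypothesis prescribes the growth of powers. We show that
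when the underlying metric space resembles a Hilbert space, no rate of
growth has to be assumed. We work with complete metric groups that, near
the identity, are quasiconvex and bi-Lipschitz embeddable in a Hilbert
space, and we call these \emph{Hilbertian} (Definition~\ref{Dhilb}).

There are three main results. The first, Theorem~\ref{Tlie}, says that
Theorem~\ref{TGY} holds for Hilbertian groups, and that it is enough to
exclude small involutions. The second, Theorem~\ref{Ttransfer}, is a
transfer principle without homogeneity: a connected Hilbertian group with
no involution is a Hilbert space, and a non-abelian connected Hilbertian
group contains $SU(2)$ or $SO(3)$. Hence a Lipschitz group law on Hilbert
space is isomorphic to addition as soon as it is torsion-free
(Corollary~\ref{Cenflo}). The third, Theorem~\ref{Tgarding}, gives the
density of Lipschitz vectors in bounded Hilbert space representations of
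a Hilbertian group. It is our substitute for convolution, and its proof
uses non-commutative analogues of the Rademacher sums studied in
\cite{KR}.

Section~\ref{Smain} contains the first two statements.
Section~\ref{Sone} makes the one-parameter subgroups into a Banach space
$\fg$, isomorphic to a Hilbert space. Section~\ref{Srad} produces a Lie
bracket on a dense subspace of $\fg$. Section~\ref{Scompact} shows that a
large bracket forces a small copy of $SU(2)$ or $SO(3)$, and completes
the proofs. Theorems~\ref{TGY} and~\ref{Tnormed} are not used.

\section{Hilbertian metric groups and the main results}\label{Smain}

\subsection{Hilbertian groups}

Let $(\G,d)$ be a metric group. Write $|g|:=d(1,g)$ and
$B(r):=\{g:|g|\leqslant r\}$. Bi-invariance gives $|wgw^{-1}|=|g|$, and
also the inequality
\begin{equation}\label{Etri}
d(g_1\cdots g_n,\,h_1\cdots h_n)\leqslant\sum_{i=1}^n d(g_i,h_i),
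\end{equation}
which we use throughout.

\begin{definition}\label{Dhilb}
A metric group $\G$ is \emph{Hilbertian} if it is complete and there are
$r>0$ and $M\geqslant 1$ such that:
\begin{enumerate}
\item[(H1)] every $g\in B(r)$ is joined to $1$ by a path of length at
most $M|g|$;
\item[(H2)] there is a map $\varphi$ from $B(r)$ to a real Hilbert space
$\HH$ with
\[
M^{-1}d(x,y)\leqslant\|\varphi(x)-\varphi(y)\|\leqslant d(x,y),
\qquad\forall x,y\in B(r).
\]
\end{enumerate}
\end{definition}

For instance, a complete metric group is Hilbertian if a neighborhood of
its identity is bi-Lipschitz homeomorphic to an open subset of a Hilbert
space.

\begin{example}\label{Eex}
Hilbert spaces, compact Lie groups with bi-invariant Riemannian metrics,
and the group of unitary Hilbert--Schmidt perturbations of the identity
are Hilbertian Lie groups. The group $L^2([0,1],SU(2))$ and the unitary
group of a $\mathrm{II}_1$ factor, each with its $L^2$-metric, are
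Hilbertian as well. These two have small subgroups, so they are not
Banach--Lie groups.
\end{example}

\subsection{The main results}

\begin{theorem}[No small subgroups]\label{Tlie}
For a Hilbertian metric group $\G$, the following are equivalent:
\begin{enumerate}
\item $\G$ is a Banach--Lie group.
\item $\G$ has no small subgroups.
\item Some neighborhood of $1$ contains no involution.
\item Some neighborhood of $1$ contains no subgroup topologically
isomorphic to the circle.
\end{enumerate}
If they hold, then $\G$ is modelled on a Hilbert space, and its
exponential map is bi-Lipschitz near~$0$.
\end{theorem}

\begin{theorem}[Transfer principle]\label{Ttransfer}
Let $\G$ be a connected Hilbertian metric group.
\begin{enumerate}
\item Either $\G$ has a subgroup topologically isomorphic to $SU(2)$ or
$SO(3)$, or $\G$ is abelian. In the latter case, it is topologically
isomorphic to the quotient of a Hilbert space by a closed subgroup.
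\item If $\G$ has no involution, then it is topologically isomorphic to
the additive group of a Hilbert space. If in addition $d$ is a length
metric, then $\G$ is isometrically isomorphic to a Banach space, and so
is normed.
\end{enumerate}
\end{theorem}

Thus for torsion-free Hilbertian groups with a length metric, the
homogeneity assumed in Theorem~\ref{Tnormed} is automatic. The
consequences drawn from it in \cite{KR}, such as expectations and the
Khinchin--Kahane inequality with its Banach space constants, therefore
apply to these groups.

For finite-dimensional Lie groups, part~(1) follows from the
decomposition into a compact group and a vector group
\cite[Lemma~7.5]{Mi}. At the level of Lie algebras with a continuous
bracket and an invariant inner product, it is reflected in Schue's root
decomposition \cite{Sch}. In Theorem~\ref{Ttransfer}, neither a bracket
nor an invariant inner product is given.

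\begin{cor}\label{Cenflo}
Let $(x,y)\mapsto x\cdot y$ be a group law on a real Hilbert space $\HH$
that is Lipschitz as a map $\HH\times\HH\to\HH$. If $(\HH,\cdot)$ has no
involution, then there is a bi-Lipschitz group isomorphism
$(\HH,\cdot)\to(\HH,+)$. If $(\HH,\cdot)$ is non-abelian, then it contains
$SU(2)$ or $SO(3)$.
\end{cor}

The three results are proved in Section~\ref{Sproofs}.

\begin{remark}
Neither condition in Definition~\ref{Dhilb} can be dropped.
\begin{enumerate}
\item The closed subgroup $L^2([0,1],\Z)$ of $L^2[0,1]$ is connected,
satisfies (H2), and has no small subgroups. It has no nontrivial
one-parameter subgroup, so it is not a Lie group.
\item Consider the measurable maps from $[0,1]$ to the free group $F_2$,
the distance between two maps being the measure of the set where they
differ. This metric group is complete, geodesic, torsion-free and
non-abelian. As a metric space it embeds isometrically in $L^1$. So
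Hilbert space cannot be replaced by $L^1$ in Theorems~\ref{Tlie}
and~\ref{Ttransfer}.
\end{enumerate}
\end{remark}

For the rest of the paper, $\G$ is a Hilbertian metric group. After
rescaling $d$ and $\varphi$, and translating $\varphi$, we assume that
$r=1$ and $\varphi(1)=0$.

\section{The space of one-parameter subgroups}\label{Sone}

Let $\fg$ be the set of Lipschitz homomorphisms $X:\R\to\G$. For $s\in\R$
and $w\in\G$, put
\[
\exp X:=X(1),\qquad (sX)(t):=X(st),\qquad (\Ad(w)X)(t):=wX(t)w^{-1}.
\]
For $X,Y\in\fg$, the function $t\mapsto d(X(t),Y(t))$ is even, Lipschitz
and subadditive. Hence
\begin{equation}\label{ED}
D(X,Y):=\sup_{t>0}\frac{d(X(t),Y(t))}{t}
=\lim_{t\downarrow0}\frac{d(X(t),Y(t))}{t}.
\end{equation}
The supremum formula shows that $D$ is a complete metric on $\fg$,
preserved by every $\Ad(w)$. Let $\|X\|$ be the distance from $X$ to the
trivial homomorphism.

\begin{theorem}\label{Tone}
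With the above notation:
\begin{enumerate}
\item For $X,Y\in\fg$ there is a unique $X+Y\in\fg$ with
$d((X+Y)(t),X(t)Y(t))=o(t)$ as $t\downarrow0$. With this addition, $\fg$
is a Banach space, $D(X,Y)=\|X-Y\|$, and $\Ad$ is a strongly continuous
representation of $\G$ by linear isometries.
\item $\fg$ is linearly isomorphic to a Hilbert space, with distortion at
most $M$.
\item Suppose $g$ is joined to $1$ by a path of length $\ell$. Then $g$ is
a limit of finite products $\exp X_1\cdots\exp X_n$ with
$\sum_i\|X_i\|\leqslant\ell$.
\end{enumerate}
\end{theorem}

\subsection{Nearly geodesic products}

The proof rests on the fact that if $g_1\cdots g_n$ is almost as long as
the triangle inequality allows, then the factors almost agree. We measure
length through $\varphi$: for $0\leqslant\rho\leqslant1/3$ and
$x\in B(1/3)$, let
\[
p_\rho(x):=\sup\{\|\varphi(zxy)-\varphi(zy)\|:\ y,z\in B(\rho)\}.
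\]
This is nondecreasing in $\rho$ and $1$-Lipschitz in $x$, and
$p_\rho(1)=0$. Moreover, whenever all terms are defined,
\begin{equation}\label{Ep}
p_\rho(wxw^{-1})\leqslant p_{\rho+|w|}(x),\qquad
p_\rho(xx')\leqslant p_{\rho+|x'|}(x)+p_\rho(x').
\end{equation}

\begin{lemma}\label{Lstraight}
Let $g=g_1\cdots g_n$, where $\sum_i|g_i|\leqslant\sigma$ and
$\rho+\sigma\leqslant1/3$. Suppose $s_i\geqslant p_{\rho+\sigma}(g_i)$ for
all $i$, and put $s:=\sum_is_i$. Then
\[
\frac1n\sum_{i<j}d(g_i,g_j)\leqslant\frac Mn\sum_{i<j}|s_i-s_j|
+3M\sqrt{s\,(s-p_\rho(g))}.
\]
\end{lemma}

\begin{proof}
Fix $y,z\in B(\rho)$. Let $v:=\varphi(zgy)-\varphi(zy)$, and choose a unit
vector $u$ with $\langle v,u\rangle=\|v\|$. For
$0\leqslant i\leqslant j\leqslant n$ put
$P(i,j):=\varphi(z\,g_1\cdots g_i\,g_{j+1}\cdots g_n\,y)$, and for
$1\leqslant i\leqslant j\leqslant n$ put
\[
a_{ij}:=P(i,j)-P(i-1,j),\qquad b_{ij}:=P(i-1,j-1)-P(i-1,j).
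\]
These are the effects of inserting $g_i$, respectively $g_j$, at the same
place in the same product. Therefore
\[
\|a_{ij}\|\leqslant s_i,\qquad\|b_{ij}\|\leqslant s_j,\qquad
d(g_i,g_j)\leqslant M\|a_{ij}-b_{ij}\|.
\]
The numbers $\alpha_{ij}:=s_i-\langle a_{ij},u\rangle$ and
$\beta_{ij}:=s_j-\langle b_{ij},u\rangle$ are nonnegative, with
$\|a_{ij}-s_iu\|^2\leqslant2s_i\alpha_{ij}$ and
$\|b_{ij}-s_ju\|^2\leqslant2s_j\beta_{ij}$. Hence
\begin{equation}\label{Epair}
M^{-1}d(g_i,g_j)\leqslant|s_i-s_j|+\sqrt{2s_i\alpha_{ij}}
+\sqrt{2s_j\beta_{ij}}.
\end{equation}
For each fixed $j$, respectively each fixed $i$, there is a telescoping
sum
\[
\sum_{k>j}b_{1k}+\sum_{i\leqslant j}a_{ij}=v,\qquad\text{respectively}
\qquad\sum_{k<i}a_{kn}+\sum_{j\geqslant i}b_{ij}=v.
\]
Pairing with $u$ shows that the sum of $\alpha_{ij}$ over $i$, and the sum
of $\beta_{ij}$ over $j$, are each at most $s-\|v\|$. By the
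Cauchy--Schwarz inequality, each of the two square roots in~\eqref{Epair}
has sum at most $n\sqrt{2s(s-\|v\|)}$ over all $i<j$. Now let $\|v\|$
approach its supremum $p_\rho(g)$.
\end{proof}

\subsection{Addition of one-parameter subgroups}

We construct elements of $\fg$ as follows. Suppose $x_k\in\G$ and
$|x_k|\leqslant\ell2^{-k}$, and put
$\eta_{km}:=2^kd(x_k,x_m^{2^{m-k}})$ for $k<m$. By~\eqref{Etri},
$\eta_{km}\leqslant\eta_{kl}+\eta_{lm}$ for $k<l<m$, and
\[
d\bigl(x_k^{\lfloor2^kt\rfloor},x_m^{\lfloor2^mt\rfloor}\bigr)
\leqslant(|t|+1)\eta_{km}+\ell2^{-k},\qquad\forall t\in\R.
\]
So if $\eta_{km}\to0$ as $k,m\to\infty$ along a subsequence, then along
that subsequence the limit
\begin{equation}\label{Elimit}
X(t):=\lim_kx_k^{\lfloor2^kt\rfloor}
\end{equation}
exists, and defines $X\in\fg$ with $\|X\|\leqslant\ell$.

\begin{proof}[Proof of Theorem~\ref{Tone}]
The proof has four steps.\medskip

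\noindent\textbf{Step 1.} We claim that $D(X,\Ad(w)X)\to0$ as $w\to1$, for
each $X\in\fg$.

The function $\nu(\rho):=\limsup_{h\downarrow0}p_\rho(X(h))/h$ is
nondecreasing and at most $\|X\|$. Given $\epsilon>0$, we can therefore
choose $\rho,\sigma>0$ with $\rho+2\sigma\leqslant1/3$ and
$\nu(\rho+2\sigma)<\nu(\rho)+\epsilon$. Next choose $t>0$ such that
$2t\|X\|\leqslant\sigma$ and $p_\rho(X(2t))\geqslant2t(\nu(\rho)-\epsilon)$.

Let $|w|\leqslant\min(\sigma,t\epsilon)$, $X':=\Ad(w)X$, and
$g:=X(t)X'(t)$. Since $d(g,X(2t))\leqslant2|w|$, we have
$p_\rho(g)\geqslant2t(\nu(\rho)-2\epsilon)$. Write $g$ as $m$ factors
$X(h)$ followed by $m$ factors $X'(h)$, where $h=t/m$. By~\eqref{Ep},
Lemma~\ref{Lstraight} applies for large $m$ with every
$s_i=h(\nu(\rho)+\epsilon)$. It gives
\[
\frac t2\cdot\frac{d(X(h),X'(h))}{h}\leqslant
3M\sqrt{2t(\|X\|+\epsilon)\cdot6t\epsilon}.
\]
Letting $m\to\infty$ yields
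$D(X,X')\leqslant21M\sqrt{\epsilon(\|X\|+\epsilon)}$, which proves the
claim.\medskip

\noindent\textbf{Step 2.} We prove (1). Given $X,Y\in\fg$, let
$\omega(t):=\sup_{0\leqslant s\leqslant t}D(X,\Ad(Y(s))X)$. By Step~1,
$\omega(t)\to0$ as $t\downarrow0$. The identity
\begin{equation}\label{Eab}
(ab)^n=a\,(bab^{-1})\cdots(b^{n-1}ab^{1-n})\,b^n
\end{equation}
and \eqref{Etri} give
$d((X(t/n)Y(t/n))^n,X(t)Y(t))\leqslant t\,\omega(t)$ for all $t>0$ and
$n\geqslant1$. Thus the elements $x_k:=X(2^{-k})Y(2^{-k})$ satisfy
$\eta_{km}\leqslant\omega(2^{-k})$, and \eqref{Elimit} defines an element
$X+Y$ with
\[
d((X+Y)(t),X(t)Y(t))\leqslant t\,\omega(t),\qquad\forall t>0.
\]
Uniqueness follows from~\eqref{ED}. Addition is commutative because
$d(X(t)Y(t),Y(t)X(t))\leqslant t\,\omega(t)$. Uniqueness gives
associativity, the identity $(s+s')X=sX+s'X$, the identity
$s(X+Y)=sX+sY$ (first for $s\geqslant0$, and then for all $s$), and the
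linearity of $\Ad(w)$. The norm axioms and the formula $D(X,Y)=\|X-Y\|$
follow from~\eqref{ED}. Strong continuity is Step~1.\medskip

\noindent\textbf{Step 3.} We prove (2). By (H2) and~\eqref{ED}, the map
$X\mapsto(n\varphi(X(1/n)))_n$ embeds $\fg$ with bi-Lipschitz distortion
at most $M$ in an ultrapower of $\HH$, which is a Hilbert space. Its
restriction to a finite-dimensional subspace has a point of
differentiability, and the derivative there is a linear embedding with
distortion at most $M$. Pull back the inner product along these linear
embeddings, and take an ultralimit over the directed set of
finite-dimensional subspaces. This gives the required inner product on
$\fg$. (The argument is standard; see \cite[Chapter~7]{BL}.)\medskip

\noindent\textbf{Step 4.} We prove (3). By subdividing the path, assume
that $\ell\leqslant1/10$. Parametrize it as an $\ell$-Lipschitz map
$\gamma:[0,1]\to\G$. For an interval $I$ with endpoints $a<b$, let
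$\gamma_I:=\gamma(a)^{-1}\gamma(b)$. For $t\in[0,1)$, let $I_k(t)$ be the
half-open dyadic interval of length $2^{-k}$ containing $t$, and put
\[
\rho_k:=\tfrac13-2\ell\,2^{-k},\qquad
F_k(t):=2^kp_{\rho_k}(\gamma_{I_k(t)})\in[0,\ell].
\]
Since $\rho_k+\ell2^{-k}=\rho_{k+1}$, \eqref{Ep} shows that $(F_k)$ is a
submartingale for the dyadic filtration. It is bounded, so it converges in
$L^1[0,1]$.

Let $k<m$. For each dyadic interval $I$ of length $2^{-k}$, factor
$\gamma_I$ into the $n=2^{m-k}$ elements $\gamma_J$, where $J\subset I$ is
dyadic of length $2^{-m}$. Apply Lemma~\ref{Lstraight} with $\rho=\rho_k$,
$\sigma=\ell2^{-k}$ and $s_J=p_{\rho_m}(\gamma_J)$, estimating
$|s_J-s_{J'}|$ by comparing both terms with $p_{\rho_k}(\gamma_I)/n$.
Summing over $I$ and using the Cauchy--Schwarz inequality gives
\[
\sum_I\frac1n\sum_{J,J'\subset I}d(\gamma_J,\gamma_{J'})\leqslant
2M\|F_m-F_k\|_{L^1}+6M\sqrt{\ell\,\|F_m-F_k\|_{L^1}}.
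\]
Define $\eta_{km}(t)$ from the sequence $x_k:=\gamma_{I_k(t)}$.
By~\eqref{Etri}, $\int_0^1\eta_{km}(t)\,dt$ is at most the left-hand side
above, so it tends to $0$ as $k,m\to\infty$.

Choose $k_1<k_2<\cdots$ with $\sum_i\int_0^1\eta_{k_ik_{i+1}}<\infty$. For
almost every $t$, \eqref{Elimit} along this subsequence defines
$X_t\in\fg$ with $\|X_t\|\leqslant\ell$. By Fatou's lemma,
\[
\int_0^12^kd\bigl(X_t(2^{-k}),\gamma_{I_k(t)}\bigr)\,dt
\leqslant\sup_{m>k}\int_0^1\eta_{km}(t)\,dt\longrightarrow0.
\]
Hence for large $k$ one can choose a point $t_I$ in each dyadic interval
$I$ of length $2^{-k}$ so that $\sum_Id(\exp(2^{-k}X_{t_I}),\gamma_I)$ is
as small as desired. The ordered product of the $\gamma_I$ is $g$, so (3)
follows from~\eqref{Etri}.
\end{proof}

By~\eqref{ED}, the map $\exp:\fg\to\G$ is $1$-Lipschitz. Its directional
derivatives are given by the usual formula.

\begin{cor}\label{Cduhamel}
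For $Y,V\in\fg$, put $\Phi_YV:=\int_0^1\Ad(Y(s))V\,ds$. Then
\[
d\bigl(\exp(Y+tV),\,\exp(t\Phi_YV)\exp Y\bigr)=o(t)\qquad\text{as }t\to0.
\]
\end{cor}

\begin{proof}
We may assume $t>0$. Let $V(s):=\Ad(Y(s))V$, which is continuous in $s$.
By Theorem~\ref{Tone}(1) and~\eqref{Etri},
$\exp(tV+Y)=\lim_n(\exp(tV/n)\exp(Y/n))^n$. So by~\eqref{Eab},
\[
\exp(Y+tV)\exp(-Y)=\lim_n\prod_{j=0}^{n-1}\exp\bigl(\tfrac tnV(j/n)\bigr).
\]
Given $\epsilon>0$, fix $k$ such that $V(\cdot)$ oscillates by at most
$\epsilon$ on each interval $[i/k,(i+1)/k]$. Taking $n$ divisible by $k$,
we see that the limit is within $t\epsilon$ of
$\prod_{i<k}\exp(\frac tkV(i/k))$. This finite product is within $o(t)$ of
$\exp(\frac tk\sum_{i<k}V(i/k))$, which in turn is within $t\epsilon$ of
$\exp(t\Phi_YV)$.
\end{proof}

\section{Rademacher products and the Lie bracket}\label{Srad}

To define a bracket, we need vectors at which $\Ad$ can be differentiated
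in all directions. For finite-dimensional Lie groups, G{\aa}rding
\cite{Ga} obtains smooth vectors by integrating against Haar measure. The
following result is the replacement that we need.

\begin{theorem}[Lipschitz vectors]\label{Tgarding}
Let $\pi$ be a strongly continuous, uniformly bounded representation of a
Hilbertian metric group $\G$ on a Hilbert space. Then the vectors $v$ with
\[
\sup_{w\neq1}\frac{\|\pi(w)v-v\|}{|w|}<\infty
\]
are dense.
\end{theorem}

\subsection{Averaging over Rademacher products}

Given a finite sequence $\mathbf w=(w_1,\dots,w_n)$ in $\G$ and
independent Rademacher variables $r_1,\dots,r_n$, put
\[
W_{\mathbf w}:=w_n^{(1+r_n)/2}\cdots w_1^{(1+r_1)/2}.
\]
This product is concentrated when $\sum_k|w_k|^2$ is small, however large
$\sum_k|w_k|$ may be. The next lemma makes this precise; it is a local
form of Enflo's cube inequality \cite{En1}.

\begin{lemma}\label{Lconc}
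Let $0<a\leqslant1/10$ and $\beta^2:=a^3/(200M^2)$. If
$\sum_k|w_k|^2\leqslant\beta^2$, then there is $z\in\G$ with
$\bp(d(W_{\mathbf w},z)>a)\leqslant a$.
\end{lemma}

\begin{proof}
Let $\chi(x):=\min(1,(3-4|x|)_+)$, and define $f:\G\to\HH\oplus\R$ by
$f:=(\chi\varphi,\chi)$ on $B(1)$ and $f:=0$ elsewhere. Then $f$ is
$7$-Lipschitz. Suppose $y\in B(1/2)$ and $\|f(x)-f(y)\|\leqslant\kappa<1$.
Then $\chi(x)\geqslant1-\kappa$, so $x\in B(1)$ and
$\|\varphi(x)-\varphi(y)\|\leqslant2\kappa$. Hence
\begin{equation}\label{Esep}
d(x,y)\leqslant2M\kappa.
\end{equation}

We use induction on $n$, the case $n=0$ being trivial. Let $z$ work for
$(w_1,\dots,w_{n-1})$, and put $U:=z^{-1}W_{\mathbf w}$. Since
$|w_n|\leqslant a$, we have $\bp(|U|\leqslant1/2)\geqslant1/2$. Changing
the sign of $r_k$ moves $U$ by exactly $|w_k|$. If $U'$ is an independent
copy of $U$, then the Poincar\'e inequality on the discrete cube gives
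\[
\be\|f(U)-f(U')\|^2\leqslant\frac12\sum_k49|w_k|^2\leqslant25\beta^2.
\]
So there is a value $y\in B(1/2)$ of $U'$ with
$\be\|f(U)-f(y)\|^2\leqslant50\beta^2$. By Chebyshev's inequality and
\eqref{Esep} with $\kappa=a/(2M)$, we get
$\bp(d(U,y)>a)\leqslant200M^2\beta^2/a^2=a$. Thus $zy$ works for
$\mathbf w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tgarding}]
Let $A:=\sup_g\|\pi(g)\|$. As in \cite{BFGM}, we use the equivalent
invariant norm $\|u\|_*:=\sup_g\|\pi(g)u\|$. It satisfies
$\|u\|_*\leqslant A\|\pi(g)u\|$ for every $g$. The parallelogram law
therefore gives
\begin{equation}\label{Econvex}
\Bigl\|\frac{u+\pi(w)u}{2}\Bigr\|_*^2\leqslant\|u\|_*^2
-\frac1{4A^2}\|\pi(w)u-u\|_*^2.
\end{equation}

Fix $v$ with $\|v\|_*=1$, and let $a,\beta$ be as in Lemma~\ref{Lconc}. For
each finite sequence $\mathbf w$, put
\[
v_{\mathbf w}:=\be\,\pi(W_{\mathbf w})v,\qquad
\Lambda(\mathbf w):=\|v_{\mathbf w}\|_*^2+\beta^{-2}\sum_k|w_k|^2.
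\]
The empty sequence has $\Lambda=1$. Given $\theta>0$, choose $\mathbf w$
with $\Lambda(\mathbf w)\leqslant\min(1,\theta+\inf\Lambda)$. Appending an
element $w$ to $\mathbf w$ replaces $v_{\mathbf w}$ by
$(v_{\mathbf w}+\pi(w)v_{\mathbf w})/2$, and this cannot lower $\Lambda$ by
more than $\theta$. By~\eqref{Econvex}, the vector $u=v_{\mathbf w}$ thus
satisfies
\begin{equation}\label{Ealmost}
\|\pi(w)u-u\|_*^2\leqslant4A^2(\beta^{-2}|w|^2+\theta),
\qquad\forall w\in\G.
\end{equation}

Since $\Lambda(\mathbf w)\leqslant1$, Lemma~\ref{Lconc} applies to
$\mathbf w$ and provides a point $z$. Put
$u_\theta:=\pi(z)^{-1}v_{\mathbf w}$. This vector also
satisfies~\eqref{Ealmost}, because $|\cdot|$ is invariant under
conjugation. Furthermore,
\begin{equation}\label{Eclose}
\|u_\theta-v\|_*\leqslant\be\|\pi(z^{-1}W_{\mathbf w})v-v\|_*
\leqslant\sup_{|w|\leqslant a}\|\pi(w)v-v\|_*+2a.
\end{equation}
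Let $u$ be a weak cluster point of $u_\theta$ as $\theta\to0$. By weak
lower semicontinuity of the norm, $u$ satisfies \eqref{Ealmost} with
$\theta=0$, and $\|u-v\|_*$ is at most the right-hand side
of~\eqref{Eclose}. That bound tends to $0$ with $a$.
\end{proof}

\subsection{The Lie algebra of bounded elements}

For $X\in\fg$, let $\|X\|_\infty\in[0,\infty]$ be the least constant such
that
\[
\|\Ad(\exp Y)X-X\|\leqslant\|X\|_\infty\|Y\|,\qquad\forall Y\in\fg,
\]
and let $\fb:=\{X\in\fg:\|X\|_\infty<\infty\}$. The function
$\|\cdot\|_\infty$ is $\Ad$-invariant and lower semicontinuous on $\fg$,
and it is a seminorm on the subspace $\fb$. Hence $\fb$ is a Banach space
under $\|\cdot\|+\|\cdot\|_\infty$. The notation is suggested by unitary
groups of $\mathrm{II}_1$ factors, where one should think of $\fg$ as
$L^2$ and of $\fb$ as $L^\infty$.

\begin{prop}\label{Pbracket}
The subspace $\fb$ is dense in $\fg$. Moreover:
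\begin{enumerate}
\item For $X\in\fb$, we have $\Ad(X(t))=e^{t\ad X}$ for a bounded operator
$\ad X$ on $\fg$. This operator is linear in $X$ and has norm
$\|X\|_\infty$. We write $[X,Y]:=(\ad X)Y$.
\item $\Ad(w)[X,Y]=[\Ad(w)X,\Ad(w)Y]$ for $w\in\G$, $X\in\fb$, $Y\in\fg$.
The bracket makes $\fb$ a Banach--Lie algebra, and $\ad$ is a
representation of $\fb$ on $\fg$.
\item If $X,Y$ are close enough to $0$ in the Banach space $\fb$, then
$\exp X\exp Y=\exp(X*Y)$, where $X*Y$ is the Baker--Campbell--Hausdorff
series.
\end{enumerate}
\end{prop}

\begin{proof}
By Theorem~\ref{Tone}, Theorem~\ref{Tgarding} applies to $\Ad$. Its
Lipschitz vectors lie in $\fb$, since $|\exp Y|\leqslant\|Y\|$. So $\fb$
is dense.

(1) For $X\in\fb$, $Y\in\fg$ and $h>0$,
\[
d(X(t)Y(h),Y(h)X(t))\leqslant|t|\,\|\Ad(Y(h))X-X\|
\leqslant|t|\,h\,\|X\|_\infty\|Y\|.
\]
Divide by $h$ and let $h\downarrow0$, to get
$\|\Ad(X(t))Y-Y\|\leqslant|t|\,\|X\|_\infty\|Y\|$. Thus the group
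$\Ad(X(t))$ has a bounded generator $\ad X$, of norm at most
$\|X\|_\infty$. Next, in the identity
\[
\exp(tX)\exp(-t\Ad(\exp Y)X)=\exp(e^{t\ad X}Y)\exp(-Y),
\]
expand both sides to first order in $t$, using Theorem~\ref{Tone}(1) on
the left and Corollary~\ref{Cduhamel} on the right. The result is
\[
X-\Ad(\exp Y)X=\Phi_Y[X,Y].
\]
This gives $\|X\|_\infty\leqslant\|\ad X\|$. Replacing $Y$ by $sY$ and
letting $s\to0$, we also obtain
\[
[X,Y]=-\frac{d}{ds}\Big|_{s=0}\Ad(Y(s))X.
\]
So the bracket is linear in $X$, and is antisymmetric on $\fb$.

(2) Differentiating the equality
$\Ad(wX(t)w^{-1})=\Ad(w)e^{t\ad X}\Ad(w)^{-1}$ gives the first assertion.
In particular, $\ad(e^{t\ad X}Y)=e^{t\ad X}(\ad Y)e^{-t\ad X}$ for
$X,Y\in\fb$. The difference quotients of $t\mapsto e^{t\ad X}Y$ at $0$ are
therefore Cauchy in $\fb$. It follows that $[X,Y]\in\fb$ and
$\ad[X,Y]=[\ad X,\ad Y]$. This yields the Jacobi identity and the
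continuity of the bracket on $\fb$.

(3) In a Banach--Lie algebra, $*$ is an analytic local group law near $0$,
and $Z(t):=(tX)*Y$ solves the classical equation
$\int_0^1e^{s\ad Z(t)}Z'(t)\,ds=X$; see \cite[Chapters~II--III]{Bo}. By
Corollary~\ref{Cduhamel}, the curve $c(t):=\exp(-tX)\exp Z(t)$ satisfies
$d(c(t+h),c(t))=o(h)$ at every $t\in[0,1]$. Hence $c$ is constant, and
$c(1)=c(0)$ is the assertion.
\end{proof}

\section{Compact subgroups and the proofs of the main results}
\label{Scompact}

\subsection{Non-abelian Hilbertian groups}

We now convert a nonzero bracket into a compact subgroup, whose size is
inversely proportional to the size of the bracket.

\begin{theorem}\label{Tsu2}
There is a constant $C$, depending only on $M$, with the following
property. If $X\in\fb$ and $\|X\|_\infty>0$, then the ball
$B(C\|X\|/\|X\|_\infty)$ contains a subgroup topologically isomorphic to
$SU(2)$ or $SO(3)$.
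\end{theorem}

In this subsection we use a Hilbert norm on $\fg$, as provided by
Theorem~\ref{Tone}(2), and its extension to the complexification
$\fg_\C$. For $V\in\fb_\C$, the symbol $\|V\|_\infty$ now denotes the
corresponding operator norm of $\ad V$. Both changes affect the quantities
in Theorem~\ref{Tsu2} by factors depending only on $M$. We have
$\|\overline V\|_\infty=\|V\|_\infty$ and $\|\Ad(w)\|\leqslant M$. The
constants $C,C_0$ below depend only on $M$, and $C$ may change from line
to line.

Let $X\in\fb$ and $S:=-i\ad X$. The group $e^{itS}=\Ad(X(t))$ is bounded
by $M$. Following Sz.-Nagy \cite{Na}, average the inner product with an
invariant mean on $\R$; then $S$ becomes self-adjoint. Thus $S$ has a
Borel functional calculus, and $\|f(S)\|$ is at most $M^2$ times the
supremum of $|f|$ on the spectrum. If $f\in C_c^\infty(\R)$ is written as
$f(x)=\int\hat f(t)e^{itx}dt$, and $V\in\fb_\C$, then
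\begin{equation}\label{Efourier}
f(S)V=\int\hat f(t)\,e^{itS}V\,dt\in\fb_\C,\qquad
\|f(S)V\|_\infty\leqslant M^2\|\hat f\|_{L^1}\|V\|_\infty.
\end{equation}
For a compact interval $J$, let $\fg_\C(J)$ be the range of the spectral
projection $1_J(S)$. The first of our two lemmas is an instance of the
additivity of spectral subspaces \cite{Ar}.

\begin{lemma}\label{Ladd}
If $V\in\fb_\C\cap\fg_\C(J)$ and $V'\in\fg_\C(J')$, then
$[V,V']\in\fg_\C(J+J')$.
\end{lemma}

\begin{proof}
Let $h\in C_c^\infty(\R)$ have support disjoint from $J+J'$. Choose
$f,g\in C_c^\infty(\R)$, equal to $1$ on $J$ and $J'$ respectively, with
$f(x)g(y)h(x+y)\equiv0$. Then $e^{itS}V=\int\hat f(s-t)e^{isS}V\,ds$, and
similarly for $V'$. By Proposition~\ref{Pbracket}(2),
\[
h(S)[V,V']=\iint\Bigl(\int\hat h(t)\hat f(s-t)\hat g(s'-t)\,dt\Bigr)
[e^{isS}V,e^{is'S}V']\,ds\,ds'.
\]
The inner integral equals
$(2\pi)^{-2}\iint f(x)g(y)h(x+y)e^{-isx-is'y}\,dx\,dy=0$. As $h$ was
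arbitrary, the lemma follows.
\end{proof}

If $Y=P+iQ$ with $P,Q\in\fb$, and $R:=[P,Q]$, then
\begin{equation}\label{Ereal}
[Y,\overline Y]=-2iR,\qquad[[Y,\overline Y],Y]=2[R,Q]-2i[R,P].
\end{equation}

\begin{lemma}\label{Lcube}
There is $C_0$ such that
$\|Y\|_\infty^3\leqslant C_0\|[[Y,\overline Y],Y]\|_\infty$ for all
$Y\in\fb_\C$ with $(\ad Y)^3=0$.
\end{lemma}

\begin{proof}
Otherwise there are such elements $Y_n=P_n+iQ_n$, possibly for different
groups with the same $M$, with $\|Y_n\|_\infty=1$ and
$\|[[Y_n,\overline{Y_n}],Y_n]\|_\infty\to0$. Let $p,q$ be the classes of
$(\ad P_n)$ and $(\ad Q_n)$ in the Banach algebra of bounded sequences of
operators modulo null sequences. Using~\eqref{Ereal}, we have
\[
\|p+iq\|=1,\quad(p+iq)^3=0,\quad[p,[p,q]]=0,\quad
\|e^{tp}\|,\|e^{tq}\|\leqslant M\quad\forall t\in\R.
\]
Since $e^{tp}qe^{-tp}=q+t[p,q]$ is bounded, $p$ and $q$ commute. A
character of the closed unital algebra that they generate takes imaginary
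values on $p$ and $q$, and vanishes on $p+iq$. So it vanishes on both, and
$p,q$ have spectral radius $0$. The entire functions $e^{\zeta p}$ and
$e^{\zeta q}$ thus have exponential type zero and are bounded on $\R$. By
the Phragm\'en--Lindel\"of theorem they are constant. Hence $p=q=0$, a
contradiction.
\end{proof}

We also need one algebraic fact. Let $\mathsf e,\mathsf f,\mathsf h$ be
the standard basis of $\mathfrak{sl}_2(\C)$, and let $\mathfrak n$ be the
subalgebra of $\mathfrak{sl}_2(\C)\otimes\C[x]$ spanned by
$\mathsf ex^k,\mathsf fx^{k+1},\mathsf hx^{k+1}$ for $k\geqslant0$. Then
$\mathfrak n$ is presented by the generators $e_1=\mathsf e$ and
$e_0=\mathsf fx$ and the two relations
\begin{equation}\label{Eserre}
(\ad e_1)^3e_0=(\ad e_0)^3e_1=0.
\end{equation}
This is the Gabber--Kac theorem for the positive part of the affine
algebra $A_1^{(1)}$; see \cite[Theorems~7.4 and~9.11]{Kac}. The use of
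elements with $(\ad Y)^3=0$ to find copies of $\mathfrak{sl}_2$ is
familiar in the algebraic theory; see Benkart \cite{Be}.

\begin{proof}[Proof of Theorem~\ref{Tsu2}]
The spectral radius of $S=-i\ad X$ is at least $M^{-2}\|X\|_\infty$.
Rescale $X$ so that this radius is $1$. It then suffices to find the
subgroup inside $B(C\|X\|)$. Since $\ad X$ is a real operator, the
spectrum of $S$ is symmetric, and so contains $1$.\medskip

\noindent\textbf{Step 1.} Let $\mathfrak v:=\fb_\C\cap\fg_\C([0.8,1])$. We
have $\fg_\C=\fg_\C([-1,1])$ and $3\cdot0.8-1>1$. Also $S$ is bounded
below on $\fg_\C([0.8,1])$, and $SV=i[V,X]$ for $V\in\fb_\C$. By
Lemma~\ref{Ladd} and these remarks,
\begin{equation}\label{Eband}
(\ad V)^3=0,\qquad\|V\|\leqslant2M^2\|V\|_\infty\|X\|,\qquad
\forall V\in\mathfrak v.
\end{equation}
Take $\psi\in C_c^\infty(\R)$ supported in $[0.9,1.1]$, with $\psi(1)=1$.
Then $\psi(S)\neq0$. As $\fb$ is dense in $\fg$, there is $Z\in\fb$ such
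that $Y:=\psi(S)Z$ is nonzero. By~\eqref{Efourier},
$Y\in\fb_\C\cap\fg_\C([0.9,1])$.\medskip

\noindent\textbf{Step 2.} Put $T:=\frac12\ad[Y,\overline Y]$.
By~\eqref{Ereal}, $T$ has the form $-i\ad R$ with $R\in\fb$. So it too has
a Borel functional calculus satisfying~\eqref{Efourier}. Write
$Y_f:=f(T)Y$.

By~\eqref{Eband} and its complex conjugate, the pair $Y,\overline Y$
satisfies~\eqref{Eserre}. There is thus a homomorphism
$\mathfrak n\to\fb_\C$ with $\mathsf e\mapsto Y$ and
$\mathsf fx\mapsto\overline Y$. It sends $\mathsf hx$ to
$[Y,\overline Y]$, hence $\mathsf ex^k$ to $T^kY$, and $\mathsf fx^{k+1}$
to $(-T)^k\overline Y=\overline{T^kY}$. The relation
$[[\mathsf ex^j,\mathsf fx^{k+1}],\mathsf ex^l]=2\mathsf ex^{j+k+l+1}$ now
gives
\begin{equation}\label{Ecalc}
[[Y_f,\overline{Y_g}],Y_h]=2\,Y_{xf\bar gh}
\end{equation}
for polynomial functions $f,g,h$ of the real variable $x$. Summing power
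series in $\fb_\C$ extends \eqref{Ecalc} to the functions $e^{itx}$.
Integrating as in~\eqref{Efourier} then extends it to
$f,g,h\in C_c^\infty(\R)$.

In particular, $T^{k+1}Y=-\frac12(\ad Y)^2\,\overline{T^kY}$. By
Lemma~\ref{Ladd}, this vector lies in $\fg_\C([0.8,1])$ for every
$k\geqslant0$. Each $Y_f$, with $f$ bounded and Borel, lies in the closed
span of the vectors $T^kY$. So it too lies in $\fg_\C([0.8,1])$, and
$Y_f\in\mathfrak v$ if $f\in C_c^\infty(\R)$.\medskip

\noindent\textbf{Step 3.} We claim that
\begin{equation}\label{Ebound}
f\in C_c^\infty(\R),\quad\sup_x|x|\,|f(x)|^2\leqslant1
\qquad\Longrightarrow\qquad\|Y_f\|_\infty\leqslant\sqrt{2C_0}.
\end{equation}
Let $u:=x|f|^2$ and $f_k:=f\,u^{(3^k-1)/2}$, so that $f_0=f$ and
$f_{k+1}=x|f_k|^2f_k$. Put $m_k:=\|Y_{f_k}\|_\infty/\sqrt{2C_0}$.
By~\eqref{Eband}, Lemma~\ref{Lcube} and~\eqref{Ecalc}, we have
$m_k^3\leqslant m_{k+1}$, and so $m_0^{3^k}\leqslant m_k$. On the other
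hand, $|u|\leqslant1$, so the functions $f_k$ have a common compact
support and $C^1$-norms $O(3^k)$. Hence $\|\hat f_k\|_{L^1}=O(3^k)$, and
$m_k=O(3^k)$ by~\eqref{Efourier}. This forces $m_0\leqslant1$, as
claimed.\medskip

\noindent\textbf{Step 4.} We have $\|Y\|_\infty>0$ by~\eqref{Eband}, so
$TY\neq0$ by Lemma~\ref{Lcube}. Choose a compact interval $J$ with
$0\notin J$ and $1_J(T)Y\neq0$. Let $\sigma=\pm1$ be the sign of the
points of $J$, and put
\[
f:=|x|^{-1/2}1_J,\qquad E:=Y_f\neq0.
\]
Choose uniformly bounded functions $g_n\in C_c^\infty(\R)$ with
$0\leqslant g_n\leqslant|x|^{-1/2}$ and $g_n\to f$ pointwise. Then
$Y_{g_n}\to E$ and $Y_{xg_n^3}\to\sigma E$ in $\fg_\C$. By~\eqref{Ebound}
and lower semicontinuity, $E\in\fb_\C$ and $\|E\|_\infty\leqslant C$. Thus
$E\in\mathfrak v$, and $\|E\|\leqslant C\|X\|$ by~\eqref{Eband}.

For $U,V,U',V'\in\fb_\C$, antisymmetry gives
\[
\|[U,V]-[U',V']\|\leqslant\|U\|_\infty\|V-V'\|+\|V'\|_\infty\|U-U'\|.
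\]
So the bracket is continuous for the norm of $\fg_\C$ on sets where
$\|\cdot\|_\infty$ is bounded. We may therefore pass to the limit
in~\eqref{Ecalc}, and obtain $[[E,\overline E],E]=2\sigma E$. Write
$E=P+iQ$ and $R:=[P,Q]$. By~\eqref{Ereal},
\[
[P,Q]=R,\qquad[R,Q]=\sigma P,\qquad[R,P]=-\sigma Q.
\]
If $\sigma=1$, then $(\ad P)(Q\pm R)=\pm(Q\pm R)$. Since $e^{t\ad P}$ is
bounded, this gives $Q=R=0$, and then $P=0$, which is false. Hence
$\sigma=-1$, and the displayed relations are those of $\mathfrak{su}(2)$.
Moreover, $\|P\|,\|Q\|,\|R\|\leqslant C\|X\|$.

By Proposition~\ref{Pbracket}(3), the resulting Lie algebra homomorphism
$\mathfrak{su}(2)\to\fb$ exponentiates to a continuous local homomorphism
from $SU(2)$ to $\G$. As $SU(2)$ is simply connected, this extends to a
continuous homomorphism. Its image is
\[
\{\exp(aP+bQ+cR):\ a^2+b^2+c^2\leqslant4\pi^2\}\subseteq B(C\|X\|).
\]
The image is nontrivial because $E\neq0$. So the kernel is $\{1\}$ or
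$\{\pm1\}$, and the image is $SU(2)$ or $SO(3)$.
\end{proof}

\subsection{Proofs of the main results}\label{Sproofs}

When the bracket is bounded, the exponential map covers a neighborhood of
the identity.

\begin{lemma}\label{Lopen}
Suppose there is $K$ with $\|X\|_\infty\leqslant K\|X\|$ for all
$X\in\fb$. Then $\fb=\fg$, with equivalent norms, and every $g$ close
enough to $1$ equals $\exp Z$ for some $Z\in\fg$ with
$\|Z\|\leqslant4M|g|$.
\end{lemma}

\begin{proof}
The first assertion follows from the density of $\fb$ and the lower
semicontinuity of $\|\cdot\|_\infty$. Since $*$ is analytic, with $X*0=X$
and $0*Y=Y$, there is $\epsilon>0$ such that
\begin{equation}\label{Ebch}
\exp X\exp Y=\exp(X*Y),\quad\|X*Y-X\|\leqslant2\|Y\|,\qquad
\text{if }\|X\|,\|Y\|\leqslant\epsilon.
\end{equation}
Let $|g|\leqslant\min(1,\epsilon/(4M))$. By (H1) and
Theorem~\ref{Tone}(3), there is a finite product $g_1$ of exponentials,
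with exponents of total norm at most $M|g|$, such that
$|g_1^{-1}g|\leqslant|g|/2$. Repeat this with $g_1^{-1}g$, and so on. We
obtain $X_1,X_2,\ldots\in\fg$ with $\sum_n\|X_n\|\leqslant2M|g|$ and
$\exp X_1\cdots\exp X_n\to g$. By~\eqref{Ebch}, the elements $Z_0:=0$ and
$Z_n:=Z_{n-1}*X_n$ have norm at most $4M|g|$ and form a Cauchy sequence.
Their limit $Z$ satisfies $\exp Z=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlie}]
The implication $(1)\Rightarrow(2)$ is standard \cite[Chapter~III]{Bo},
and $(2)\Rightarrow(3)\Rightarrow(4)$ is clear. Assume (4). Both $SU(2)$
and $SO(3)$ contain circles, so Theorem~\ref{Tsu2} implies the hypothesis
of Lemma~\ref{Lopen}.

If $Z\neq0$ and $\exp Z=1$, then $Z(\R)$ is a circle contained in
$B(\|Z\|)$. By (4), this cannot happen for small $Z$. By~\eqref{Ebch},
$\exp$ is therefore injective near $0$. Together with Lemma~\ref{Lopen},
this gives $\|Z\|\leqslant4M|\exp Z|$ for all small $Z$. Apply this to
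$Z=(-X)*Y$, noting that $Y=X*Z$. For small $X,Y$ we get
\[
\frac{\|X-Y\|}{8M}\leqslant d(\exp X,\exp Y)\leqslant\|X-Y\|.
\]
Thus $\exp$ is a bi-Lipschitz chart onto a neighborhood of $1$. In this
chart, multiplication is the analytic map $*$, inversion is $X\mapsto-X$,
and conjugation by any $w\in\G$ is the bounded linear map $\Ad(w)$. The
translates of the chart therefore make $\G$ an analytic Lie group
modelled on $\fg$; see \cite[Chapter~III, \S1.9]{Bo}. By
Theorem~\ref{Tone}(2), $\fg$ is isomorphic to a Hilbert space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Ttransfer}]
(1) Suppose $\G$ contains neither $SU(2)$ nor $SO(3)$. By
Theorem~\ref{Tsu2}, $\|\cdot\|_\infty$ vanishes on $\fb$. By
Lemma~\ref{Lopen}, $\fb=\fg$, and the bracket is zero. Hence $\exp$ is a
homomorphism, first near $0$ by~\eqref{Ebch}, and then everywhere by
taking powers. It is open by Lemma~\ref{Lopen}, and so it is onto because
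$\G$ is connected. Thus $\G\cong\fg/\ker(\exp)$.

(2) If $\G$ has no involution, then it contains no circle. So the
preceding paragraph applies, and $\ker(\exp)=0$. Hence $\exp$ is an
isomorphism of topological groups. It is locally bi-Lipschitz by
Theorem~\ref{Tlie}. Every Lipschitz path in $\G$ thus has the form
$\exp\circ\,c$ for a Lipschitz path $c$ in $\fg$, and $c$ is
differentiable almost everywhere. At a point of differentiability,
\eqref{ED} gives
\[
\lim_{h\to0}\frac{d(\exp c(t+h),\exp c(t))}{|h|}
=\lim_{h\to0}\frac{|\exp(hc'(t))|}{|h|}=\|c'(t)\|.
\]
So $\exp$ preserves the lengths of paths. It is therefore an isometry from
$\fg$ onto $\G$ equipped with the length metric induced by $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cenflo}]
The formula $d(x,y):=\sup_{z,w}\|z\cdot x\cdot w-z\cdot y\cdot w\|$
defines a bi-invariant metric that is bi-Lipschitz equivalent to
$\|x-y\|$. So $(\HH,\cdot,d)$ is a connected Hilbertian group, and $d$ is
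bi-Lipschitz equivalent to the length metric that it induces. The second
assertion follows from Theorem~\ref{Ttransfer}(1). If there is no
involution, the preceding proof shows that $\exp:\fg\to(\HH,\cdot)$ is a
bi-Lipschitz isomorphism. Finally, $\fg$ is linearly isomorphic to a
Hilbert space that is homeomorphic to $\HH$. That space has the same
dimension as $\HH$, so $\fg$ is linearly isomorphic to $\HH$.
\end{proof}

\begin{remark}
We end with three cases that these results do not cover.
\begin{enumerate}
\item A group whose law is Lipschitz only in a local Hilbert chart need
not have a bi-invariant metric. The operators $\ad X$ then need not
generate bounded groups, and the spectral theory in Theorem~\ref{Tsu2} is
unavailable. We do not know whether Theorem~\ref{Tlie} holds for all such
groups.
\item In Theorem~\ref{Tgarding}, the exponent $2$ in Lemma~\ref{Lconc}
must match the exponent $2$ in~\eqref{Econvex}. We have not shown that
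Hilbert space can be replaced by a general uniformly convex space.
\item In the commutative, uniformly dissipative case, Enflo's theorem
allows moduli of continuity weaker than Lipschitz.
Corollary~\ref{Cenflo} does not treat these.
\end{enumerate}
\end{remark}

\end{document}
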